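# Instance-Optimal Certified MDP Planning with a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner for a simulator-defined MDP typically stops when it holds a certificate: a policy, together with upper and lower value functions that satisfy the Bellman inequalities and nearly agree at the start state. This paper characterizes, for each individual MDP, how many simulator calls a certificate costs. The answer is a sum of variance and inverse-slack terms, minimized over all ways of distributing Bellman slack. We give a planner that attains this quantity up to one logarithm and an additive missing-mass term, without knowing even the number of states. We prove lower bounds, at fixed confidence, for every certifying planner, including one that is told the MDP in advance. No factor of the horizon separates the bounds. On every finite MDP, our planner is within a logarithmic factor of the best certifying planner, plus a term of order $1/\varepsilon$. On countable MDPs with bounded branching, it is within a logarithmic factor with no additive term, provided the competitor's accuracy and reward range are adjusted by constant factors.

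**Keywords:** Markov decision processes, MDP planning, instance optimality, certificates, missing mass

## 1. Introduction

In ecosystem management, a policy is computed from an expensive simulator and then presented to the people who must carry it out. The planner has to produce an explicit policy for the current state, show that the policy is nearly optimal, and use as few simulator calls as it can.

Alkaee Taleghan et al. (2015) designed the DDV algorithm for this problem. DDV maintains upper and lower value functions and stops when they nearly meet at the start state. It chooses samples with an occupancy heuristic and handles unseen successors with a Good-Turing bound. These devices save calls in experiments. Yet the guarantee proved for DDV is the one that uniform sampling also enjoys. It does not say how much can be saved on a given MDP, or whether any exploration rule realizes the savings.

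We answer these questions for all planners that stop by exhibiting such value functions. Scale values to lie in $[0,1]$. For an upper bound $u$ on the optimal value $V^*$, let $g_u(s,a)$ be the slack in its Bellman inequality, and let $\sigma^2(s,a)$ be the variance of $r+\gamma V^*(s')$. The governing quantity is

$$C=\inf_u\sum_{(s,a)}\left[\frac{\sigma^2(s,a)}{g_u(s,a)^2}+\frac1{g_u(s,a)}\right].$$

The infimum is over functions $u$ that are accurate at the start state, and the sum omits the states at which $u$ is vacuous. We establish four results.

1. A single planner finds a certificate with $O(C\log(C/\delta))$ calls, plus a term for discovering successor states that does not depend on the failure probability $\delta$. If only a confidence interval for $V^*(s_0)$ is wanted, this term disappears (Theorem 12).

2. Every certifying planner that must allow for slightly larger rewards needs $\Omega(C\log(1/\delta))$ calls on every MDP, whatever its exploration rule, confidence intervals, or advance information (Theorem 15).

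3. On every finite MDP, our planner is within a logarithmic factor of every certifying planner with the *same* accuracy and reward range, up to an additive term of order $1/\varepsilon$ (Theorem 16).

4. The discovery term cannot be dropped in general. There are also MDPs on which our planner beats every trajectory-based method by a factor of nearly $1/\varepsilon$ (Proposition 3).

The exploration rule is simple. It samples a state-action pair *at random*, with probability roughly proportional to its optimistic occupancy times its confidence width. We show that, with constant probability, the resulting call is one that the best allocation would also have made.

Section 2 gives definitions and Section 3 works through an example. Section 4 reviews earlier work. Section 5 presents the algorithm and proves the upper and lower bounds. Section 6 summarizes.

## 2. Definitions

An MDP $M$ has a countably infinite set $S$ of state labels, a finite action set $A$, a discount factor $\gamma\in[0,1)$, and a start state $s_0$. A finite MDP leaves most labels unused. Calling the simulator on a pair $x=(s,a)$ returns an independent outcome $(r,s')$ with law $P_x$. Let $\mathcal M_h$ be the class of MDPs with $0\le r\le h(1-\gamma)$. The MDP to be solved always lies in $\mathcal M_1$, so $0\le V^*\le1$. To translate our bounds to rewards in $[0,1]$, replace $\varepsilon$ by $(1-\gamma)\varepsilon$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

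For a function $Y$ of the outcome, $P_xY$ is its mean and $\mathrm{sd}_x(Y)$ its standard deviation. A function $f$ on states is treated as a function of the outcome through $s'$. Define

$$Y_f(r,s')=r+\gamma f(s'),\qquad g_f(x)=f(s)-P_xY_f .$$

We call $g_f$ the *slack* of $f$. It is an affine function of $f$. The action gap is $\Delta(x)=g_{V^*}(x)\ge0$, and $\sigma(x)=\mathrm{sd}_x(Y_{V^*})$. We omit $x$ when it is clear from context.

**Definition 1** *An $\varepsilon$-certificate with ceiling $h$ consists of functions $L,U:S\to[0,h]$ and a policy $\pi$ such that*

$$g_U(s,a)\ge0\ \text{ for all }s,a,\qquad g_L(s,\pi(s))\le0\ \text{ for all }s,\qquad U(s_0)-L(s_0)\le\varepsilon .$$

*Outside a finite set, $L=0$, $U=h$, and $\pi$ takes a default action. A planner is $(\varepsilon,\delta)$-sound on $\mathcal M_h$ if, on every MDP in that class, the probability that it halts with anything other than an $\varepsilon$-certificate with ceiling $h$ is at most $\delta$.*

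A certificate implies $L\le V^\pi\le V^*\le U$, so $\pi$ is $\varepsilon$-optimal at $s_0$. Extended value iteration, as used by DDV, yields functions satisfying these Bellman inequalities whenever its confidence sets contain the true laws. Soundness does not require halting on every MDP. In particular, a sound planner may have one MDP built into it and do nothing but check a certificate chosen in advance.

Fix a margin $\eta\in(0,1/3]$. It may be thought of as a constant.

**Definition 2** *An $\varepsilon$-witness is a function $u$ with $V^*\le u\le2$ and $u(s_0)\le V^*(s_0)+\varepsilon$, such that $W_u=\{s:u(s)<1+2\eta\}$ is finite and $g_u>0$ on $W_u\times A$. Its cost is*

$$\mathrm{cost}(u)=\sum_{x\in W_u\times A}\left[\frac{\sigma^2(x)}{g_u(x)^2}+\frac1{g_u(x)}\right].$$

*The infimum of the cost over all $\varepsilon$-witnesses is denoted $C_\eta(M,\varepsilon)$.*

For a bandit ($\gamma=0$) and $\varepsilon<2\eta$, the best witness has $g_u=\Delta+\varepsilon$, which gives the familiar sum over arms. In an MDP, a witness can also move slack between states and ignore states altogether. Corollary 13 shows that witnesses always exist.

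An explicit table can only list states that the planner has found. To account for this, let

$$K_x(n)=\sum_{s'}\min\{1,nP_x(s')\}.$$

The ratio $K_x(n)/n$ bounds the expected missing mass after $n$ draws and decreases to zero. Let $m_x(y)$ be the least $n\ge1$ with $K_x(n)/n\le y$. The *discovery term* of a witness is

$$\mathrm{disc}(u)=\sum_{x\in W_u\times A}m_x\big(2^{-32}\eta^2g_u(x)\big).$$

If $x$ has $B_x$ possible successors, then $m_x(y)\le\lceil B_x/y\rceil$. Hence

$$\mathrm{disc}(u)=O\Big(\eta^{-2}\sum_{x\in W_u\times A}B_x/g_u(x)\Big).\tag{1}$$

Constants hidden by $O(\cdot)$ are absolute unless stated otherwise. We have not tried to make them small.

## 3. An Example: Planning for a Rare Invasion

Take $\gamma=1/2$, two actions, and a large integer $B$. From $s_0$, either action leads with probability $1-1/B$ to an absorbing state. With probability $1/B$ an invasion occurs in one of $B$ equally likely *patches*. In each patch, one action pays $1/2$ and the other pays nothing, and both lead to the absorbing state. All other rewards are zero.

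In the *direct* version, $s_0$ moves straight to the invaded patch. In the *gateway* version, it first moves to a single intermediate state, from which either action leads to a uniformly random patch. In both versions, let $\varepsilon=V^*(s_0)/10=\Theta(1/B)$.

**Proposition 3** *Fix $\eta$ and $c\in(0,1]$, and let hidden constants depend on them. Both versions have a $c\varepsilon$-witness of cost $O(B)$. Its discovery term is $O(B^2)$ in the direct version and $O(B)$ in the gateway version. Suppose a planner returns an $\varepsilon$-optimal policy within $N$ calls with probability at least $1/2$, for every choice of patch labels and paying actions. Then $N=\Omega(B^2)$ in the direct version. The same holds in the gateway version if the planner samples only along trajectories from $s_0$.*

**Proof** Put $\varepsilon'=c\varepsilon$. Let $u-V^*$ equal $\varepsilon'$ at $s_0$, $\varepsilon'/2$ at the absorbing state, and $B\varepsilon'/2$ at the patches and the gateway. Let $u=2$ on unused labels. The slack is at least $\varepsilon'/4$ at the first two states and at least $B\varepsilon'/4=\Omega(1)$ at the others. Also $\sigma^2\le1/B$ at $s_0$, and $\sigma=0$ elsewhere. This and (1) give the upper bounds.

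Now draw the paying actions independently and uniformly. Draw the labels from a range so large that the planner guesses an unseen one with negligible probability. Each call in the direct version, and each trajectory in the gateway version, reveals a patch with probability at most $1/B$. After $B^2/100$ calls, at most $B/10$ patches have therefore been revealed, except with probability $1/10$. On the others the returned policy is right independently with probability $1/2$. It is $\varepsilon$-optimal only if it errs on at most $B/10$ patches, which is then exponentially unlikely. ■

Our planner will solve the gateway version with $O(B\log(B/\delta))$ calls. The direct version shows that no planner can have a guarantee proportional to the cost alone.

## 4. Previous Work on Instance-Dependent MDP Planning

Fiechter (1994) formulated PAC planning from a start state. Even-Dar et al. (2006) used upper and lower value functions as a stopping rule, and Strehl and Littman (2008) analyzed optimistic value iteration over confidence sets. DDV builds on all three. The worst case is now well understood. In our scaling it is $|S||A|/((1-\gamma)\varepsilon^2)$ up to logarithms (Azar et al., 2013; Agarwal et al., 2020), and Zurek and Chen (2026) have determined the logarithm for nonadaptive sampling.

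A second line of work exploits reachability and gaps. Grill et al. (2016) and Jonsson et al. (2020) bound the cost of estimating the root value or choosing the first action. Křetínský and Meggendorfer (2020) study sets of states that are rarely left, and Chen et al. (2024) obtain regret bounds in terms of the reachable states. The closest upper bound to ours is that of Zanette et al. (2019). Its leading term is essentially the cost of the single witness $u=V^*+\varepsilon$, with each summand capped at the minimax rate.

A third line seeks instance optimality for identifying a policy without a certificate (Wagenmaker et al., 2022). Tirinzoni et al. (2022) come within a squared horizon factor for deterministic transitions. Al-Marjani et al. (2023) prove a general lower bound as $\delta\to0$. They show that the leading term of Wagenmaker and Jamieson (2022) matches it up to the fifth power of the horizon and an additive term. Kone and Jamieson (2026) attain asymptotic optimality for exact identification. These results concern finite episodic MDPs and a less demanding output. Akshay et al. (2026) study learning certificates from samples, for almost-sure reachability under a fixed policy. We know of no earlier instance-wise characterization of the cost of certified planning.

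Our analysis borrows several ideas. The sampling walk is related to Bounded RTDP (McMahan et al., 2005), which follows successors in proportion to their uncertainty in a known model. Charging random choices to an unknown optimum is in the spirit of Pitt (1985). Comparing against a slightly less informed competitor goes back to the analysis of A* (Hart et al., 1968; Dechter and Pearl, 1985). The monotone form of the bonus is due to Zhang et al. (2021). The pinning argument in Lemma 11 is that of Agarwal et al. (2020), and Lemma 7 is a one-step relative of the total variance argument of Azar et al. (2013).

## 5. Instance-Optimal Certified Planning

Our algorithm, WALK, has two phases. The *search* decides how many samples each pair deserves. The *replay* draws that many fresh samples and computes a certificate from them.

Suppose $x$ has been sampled $n=n_x\ge1$ times. Let $\hat P_x$ be the empirical law, $\widehat{\mathrm{sd}}_x$ the standard deviation under it, and $\hat K_x$ the number of distinct successors observed. After $t$ calls in total, set $\iota=\iota_t=\ln(200(t+1)^5/\delta)$ and $\Lambda=2^{12}/\eta$. Define the bonus

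$$b_x(Y)=\max\{\sqrt\rho\;\widehat{\mathrm{sd}}_x(Y),\ \kappa\},\qquad \rho=\frac{\Lambda\iota}{n},\qquad\kappa=\frac{\Lambda^2(\iota+\hat K_x)}{n}.\tag{2}$$

The search computes the fixed point $\hat U$ of

$$\mathcal Tf(s)=\max_a\ \min\{1+\eta,\ \hat P_{s,a}Y_f+b_{s,a}(Y_f)\},\tag{3}$$

where an unsampled action contributes $1+\eta$. Let $\hat\pi(s)$ be a maximizing action. For $x=(s,\hat\pi(s))$, put $\beta(s)=\min\{1,b_x(Y_{\hat U})\}$, with $\beta(s)=1$ if $x$ is unsampled.

The *walk* starts at $s_0$ and makes no simulator calls. At state $s$, with probability $\beta(s)$ it *selects* the pair $x=(s,\hat\pi(s))$ and ends. Otherwise it ends without a selection with probability $1-\gamma$, and moves to $s'\sim\hat P_x$ with probability $\gamma$. Let $Z$ be the probability that it selects a pair.

The replay uses the finite set $\hat W=\{s:\hat U(s)<1+\eta\}$ and the final values of $n_x$ and $\iota$. Write $\hat P'_x$ for the fresh empirical law. Write $b'_x$ for the bonus computed from it with parameters $\rho'=16\iota/n_x$ and $\kappa'=5\rho'/\eta$. On $\hat W$, define

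$$\mathcal T^+f(s)=\min\{1,\max_a[\hat P'_{s,a}Y_f+b'_{s,a}(Y_f)]\},\tag{4}$$

$$\mathcal T^-f(s)=\max\{0,\max_a[\hat P'_{s,a}Y_f-b'_{s,a}(Y_f)]\}.\tag{5}$$

Outside $\hat W$, set $\mathcal T^+f=1$ and $\mathcal T^-f=0$.

> **Algorithm 1:** WALK$(s_0,\gamma,\varepsilon,\delta,\eta)$
>
> *Search.* Set $\zeta=\eta\varepsilon/16$ and repeat:
> 1. Compute $\hat U$, $\hat\pi$, $\beta$, and $Z$.
> 2. If $Z\le\zeta$, go to the replay.
> 3. Run the walk, conditioned on making a selection. Call the simulator once on the selected pair.
>
> *Replay.* Draw $n_x$ fresh outcomes for each $x\in\hat W\times A$. Return the fixed points $U$ of $\mathcal T^+$ and $L$ of $\mathcal T^-$, and a policy $\pi$ that attains the inner maximum in (5) for $f=L$.

WALK queries only $s_0$ and states it has already observed. We count simulator calls and treat fixed points as exact. Each is the limit of value iteration on a finite table.

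### 5.1 Statistical Analysis

In this subsection $\hat P$ is the empirical law of $n$ independent draws from $P$, and $\iota\ge1$.

**Lemma 4** *Let $Y$ be a fixed function with values in an interval of length $R$. With probability at least $1-4e^{-\iota}$,*

$$|(\hat P-P)Y|\le\mathrm{sd}(Y)\sqrt{2\iota/n}+R\iota/n,\qquad|\widehat{\mathrm{sd}}(Y)-\mathrm{sd}(Y)|\le3R\sqrt{\iota/n}.\tag{6}$$

**Proof** The first bound is Bernstein's inequality. The second is trivial for $n=1$. For $n\ge2$, Maurer and Pontil (2009, Theorem 10) show that the square root of the unbiased sample variance is within $R\sqrt{2\iota/(n-1)}$ of $\mathrm{sd}(Y)$ with probability at least $1-2e^{-\iota}$. That square root differs from $\widehat{\mathrm{sd}}(Y)$ by at most $R/(2n)$. ■

We also need a confidence region that adapts to sparsity. Let

$$\mathcal H^2=\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{P(s')}\Big)^2 .$$

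Mourtada (2025, Lemma 4) bounds this squared Hellinger distance in terms of $K(n)$. The following version has an observable radius.

**Lemma 5** *With probability at least $1-6\sqrt n\,e^{-\iota}$,*

$$n\mathcal H^2\le6\hat K+2\iota,\qquad\hat K\le2K(n)+\iota.\tag{7}$$

*Moreover, for every sample and every $f:S\to[0,2]$,*

$$|(\hat P-P)f|\le2\mathcal H\,\mathrm{sd}(f)+2\mathcal H^2,\qquad\widehat{\mathrm{sd}}(f)\le\mathrm{sd}(f)+2\mathcal H.\tag{8}$$

**Proof** Let $N$ be Poisson with mean $\lambda$, and let $X=(\sqrt N-\sqrt\lambda)^2$. Since $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$, the Chernoff bound gives $\mathbb P(X\ge y)\le2e^{-y}$. Thus $\mathbb Ee^{X/2}\le3$. If $\lambda\le1$ and $N\ge1$, then $X\le N$, so $\mathbb E[e^{X/2};N\ge1]\le e^{\lambda\sqrt e}-1\le5\lambda$. For all $\lambda$, therefore,

$$\mathbb E\exp\big(X/2-3\,\mathbb I[N\ge1]\big)\le e^{-\lambda/2}+5e^{-3}\min\{1,\lambda\}\le1.$$

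Also $\mathbb E\exp(\mathbb I[N\ge1])\le\exp(2\min\{1,\lambda\})$.

Give the successors independent Poisson counts with means $nP(s')$. Multiplying the bounds above and applying Markov's inequality, each part of (7) fails with probability at most $e^{-\iota}$. The counts sum to $n$ with probability at least $1/(e\sqrt n)$, and conditioning on this event gives the actual sample. This proves (7).

For (8), put $d=\sqrt{\hat P}-\sqrt P$ and $f_0=f-Pf$, so $|f_0|\le2$. Then $(\hat P-P)f=2\sum d\sqrt Pf_0+\sum d^2f_0$ and $\widehat{\mathrm{sd}}(f)\le\|(\sqrt P+d)f_0\|_2$. Apply the Cauchy-Schwarz and triangle inequalities. ■

**Lemma 6** *Let $b(Y)=\max\{\sqrt\rho\,\widehat{\mathrm{sd}}(Y),\kappa\}$ with $\rho\ge16\iota/n$ and $\kappa\ge R\rho$. On functions with values in a fixed interval of length $R$, the maps $Y\mapsto\hat PY\pm b(Y)$ are monotone and nonexpansive in the supremum norm. If $Y$ satisfies (6), then*

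$$|(\hat P-P)Y|\le\tfrac34b(Y),\qquad b(Y)\le\sqrt\rho\;\mathrm{sd}(Y)+\kappa.\tag{9}$$

**Proof** The maps are continuous and piecewise smooth in the $n$ sampled values $Y_i$. Where $b=\kappa$, each partial derivative is $1/n$. Elsewhere it is

$$\frac1n\left(1\pm\frac{\sqrt\rho\,(Y_i-\hat PY)}{\widehat{\mathrm{sd}}(Y)}\right),$$

which is nonnegative because $\widehat{\mathrm{sd}}(Y)>\kappa/\sqrt\rho\ge R\sqrt\rho$. In both cases the derivatives sum to one. This proves the first claim.

By (6), $|(\hat P-P)Y|\le\widehat{\mathrm{sd}}(Y)\sqrt{\rho/8}+(3\sqrt2+1)\kappa/16\le\frac34b(Y)$. Also by (6), $\sqrt\rho\,\widehat{\mathrm{sd}}(Y)\le\sqrt\rho\,\mathrm{sd}(Y)+\frac34\kappa$. ■

We apply Lemma 6 with $R=2$ in the search. In the replay we take $R=5/\eta$, which covers the interval $[-4/\eta,2]$. It follows that $\mathcal T$ and $\mathcal T^+$ are monotone $\gamma$-contractions on $[0,2]^S$, and that $\mathcal T^-$ is one on $[-4/\eta,1]^S$. A function that such an operator increases lies below its fixed point, and a function that it decreases lies above.

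The next lemma is what removes the horizon from the analysis. Bending an upper bound slightly toward $V^*$ creates slack proportional to the variance of its error. Put $\theta=\eta/8$ and $\psi(z)=z-\theta z^2$. For $V^*\le f\le2$, define

$$\tilde f=V^*+\psi(f-V^*),\qquad v_f(x)=\mathrm{sd}_x\big(\gamma(f-V^*)\big).$$

**Lemma 7** *We have $\max\{V^*,f-\eta/2\}\le\tilde f\le f$ and $\mathrm{sd}_x(\gamma(\tilde f-V^*))\le v_f(x)$. Furthermore,*

$$g_{\tilde f}\ge\min\{g_f,g_f/2\}+\theta v_f^2.\tag{10}$$

**Proof** On $[0,2]$ we have $\psi'\in[1/2,1]$ and $0\le z-\psi(z)\le\eta/2$. This gives the first two claims. Let $D=f-V^*$ and $m=P_x[\gamma D]$. Since $\gamma\psi(z)\le\psi(\gamma z)$,

$$P_x[\gamma\psi(D)]\le P_x\psi(\gamma D)=\psi(m)-\theta v_f^2.$$

Next, $\Delta+D(s)=m+g_f=f(s)-P_xY_{V^*}\in[0,2]$, so $\Delta+\psi(D(s))\ge\psi(m+g_f)$. Therefore

$$g_{\tilde f}=\Delta+\psi(D(s))-P_x[\gamma\psi(D)]\ge\psi(m+g_f)-\psi(m)+\theta v_f^2,$$

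and (10) follows from the mean value theorem. ■

### 5.2 Analysis of the Exploration Rule

Fix a witness $u$ of accuracy $\eta^2\varepsilon/128=\eta\zeta/8$. The algorithm does not know $u$. Call a time in the search *good* if every sampled pair satisfies (7), and satisfies (6) with $R=2$ for both $Y_{V^*}$ and $Y_{\tilde u}$.

All times are good with probability at least $1-\delta/4$. Indeed, conditional on the history before its first call, the $i$th distinct pair queried has an i.i.d. stream of outcomes. Apply Lemmas 4 and 5 to its first $n$ outcomes with parameter $\ln(200i^2n^3/\delta)$. This is at most $\iota_t$ whenever these outcomes are in use. The failure probabilities sum to at most $\sum_{i,n}14\sqrt n\,\delta/(200i^2n^3)<\delta/4$.

At a good time, (9) gives $\mathcal TV^*\ge V^*$. Hence $\hat U\ge V^*$.

#### 5.2.1 A Constant Fraction of the Calls Are Useful

Let $\phi(z)=z+z^2/8$. On $[-2,2]$ we have $\phi\le5/2$ and $\phi'\in[1/2,3/2]$. For $f\in\{V^*,\tilde u\}$ and $x=(s,\hat\pi(s))$, define

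$$\Phi=\phi(\hat U-f),\qquad\Psi(s)=\Phi(s)-(1-\beta(s))\,\hat P_x[\gamma\Phi],$$

with $\Psi(s)=\Phi(s)$ if $x$ is unsampled.

**Lemma 8** *At a good time:*

*(a) if $g_f(x)\ge0$, then $\Psi(s)\le6\beta(s)$;*

*(b) if $x$ has been sampled and $g_f(x)\ge14\,b_x(Y_f)$, then $\Psi(s)\le-\beta(s)$.*

**Proof** Part (a) is immediate when $\beta(s)=1$, so we may assume that $x$ has been sampled. Write $F=\hat U-f$, $v=\widehat{\mathrm{sd}}(\gamma F)$, $b_1=b(Y_{\hat U})$, $b_2=b(Y_f)$, and $g=g_f(x)\ge0$. Then $|b_1-b_2|\le\sqrt\rho\,v$ and $\rho\le\min\{b_1,b_2\}/\Lambda$.

By (3) and (9), $F(s)-\hat P[\gamma F]\le b_1+b_2-g$. Since $\phi(\gamma z)\le\gamma\phi(z)$,

$$\phi(\hat P[\gamma F])=\hat P\phi(\gamma F)-v^2/8\le\hat P[\gamma\Phi]-v^2/8.$$

The bounds on $\phi'$ now give $\Phi(s)-\hat P[\gamma\Phi]\le\frac32(b_1+b_2)-g/2-v^2/8$. Adding $\beta\hat P[\gamma\Phi]\le\frac52b_1$ yields

$$\Psi(s)\le4b_1+\tfrac32b_2-g/2-v^2/8.$$

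For (a), with $\beta=b_1<1$, this gives

$$\Psi(s)\le\tfrac{11}2b_1+\tfrac32\sqrt\rho\,v-v^2/8\le\tfrac{11}2b_1+\tfrac92\rho\le6\beta.$$

For (b), it gives

$$\Psi(s)+\beta\le\tfrac{13}2b_2+5\sqrt\rho\,v-v^2/8-g/2\le\tfrac{13}2b_2+50\rho-g/2\le0.\qquad■$$

Stop the walk when it first leaves a set $W$. Let $\mu(s)$ be its expected number of visits to $s\in W$, and let $\nu(s)$ be the probability that it exits at $s\notin W$. The walk's lifetime is dominated by a geometric variable, so telescoping gives

$$\Phi(s_0)=\sum_{s\in W}\mu(s)\Psi(s)+\sum_{s\notin W}\nu(s)\Phi(s).\tag{11}$$

The stopped walk makes a selection at $s$ with probability $\mu(s)\beta(s)$. Take $f=V^*$ and $W=S$, and use $\phi(z)\ge z$. By Lemma 8(a), at every good time,

$$0\le\hat U(s_0)-V^*(s_0)\le6Z.\tag{12}$$

Now fix an integer $T$. Give each $x\in W_u\times A$ the quota

$$q_x=\left\lceil180\Lambda^2\iota_T\left(\frac{\sigma^2(x)}{g_u(x)^2}+\frac1{g_u(x)}\right)\right\rceil+m_x\big(2^{-32}\eta^2g_u(x)\big).$$

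A call is *useful* if it is made on such a pair while $n_x<q_x$. There can be at most $\sum_xq_x$ useful calls.

**Lemma 9** *At a good time $t\le T$ with $Z>\zeta$, the next call is useful with conditional probability at least $\eta/56$.*

**Proof** By (10), $g_{\tilde u}\ge g_u/2+\theta v_u^2\ge0$ on $W_u\times A$. Suppose $n_x\ge q_x$. By (7), $\kappa\le2\Lambda^2(\iota+K_x(n_x))/n_x$, so the quota ensures $\sqrt\rho\,\sigma+\kappa\le g_u/30$. By (9), Lemma 7, and $49\rho/\theta\le\kappa$,

$$14\,b_x(Y_{\tilde u})\le14(\sqrt\rho\,\sigma+\kappa)+14\sqrt\rho\,v_u\le15(\sqrt\rho\,\sigma+\kappa)+\theta v_u^2\le g_{\tilde u}.$$

So, with $f=\tilde u$, Lemma 8(a) applies throughout $W_u$, and Lemma 8(b) applies wherever the quota has been met.

Outside $W_u$ we have $\tilde u\ge1+3\eta/2$ and $\hat U\le1+\eta$, so $\Phi\le-\eta/4$. At the start state, $\Phi(s_0)\ge V^*(s_0)-u(s_0)\ge-\eta\zeta/8$.

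Consider the walk stopped on leaving $W_u$. Let $p_1$ be the probability that it selects a pair below its quota, $p_2$ the probability that it selects any other pair, and $p_3$ the probability that it leaves. Then $Z\le p_1+p_2+p_3$, and (11) gives

$$-\eta\zeta/8\le6p_1-p_2-\eta p_3/4.$$

Hence $\eta Z/4\le7p_1+\eta\zeta/8$. Since $Z>\zeta$, we obtain $p_1/Z\ge\eta/56$. ■

#### 5.2.2 Soundness and Sample Complexity of WALK

The function $\hat U$ was fitted to adaptively collected data and need not satisfy the true Bellman inequalities. Its bent version does satisfy them on $\hat W$, with room to spare.

**Lemma 10** *At a good time, let $w=V^*+\psi(\hat U-V^*)$. For $x\in\hat W\times A$, put $v=v_{\hat U}(x)$ and $\omega=\sqrt\rho\,\sigma+\kappa$. Then $g_w(x)\ge\omega/8+\theta v^2/2$.*

**Proof** Let $D=\hat U-V^*$ and $\tau=\sqrt{\kappa/\Lambda}$. Each of $\sqrt\rho$, $\mathcal H$, and $6\sqrt{\iota/n}$ is at most $\tau$. Because $\hat U(s)<1+\eta$, the pair has been sampled and $\hat U(s)\ge\hat PY_{\hat U}+b(Y_{\hat U})$. Thus

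$$g_{\hat U}\ge b(Y_{\hat U})-|(\hat P-P)Y_{V^*}|-|(\hat P-P)[\gamma D]|.$$

By (6) and (8), $\widehat{\mathrm{sd}}(Y_{\hat U})\ge\widehat{\mathrm{sd}}(Y_{V^*})-\widehat{\mathrm{sd}}(\gamma D)\ge\sigma-v-3\tau$. A maximum is at least an average, so $b(Y_{\hat U})\ge\frac12(\omega-\tau v-3\tau^2)$. The second term is at most $\omega/8$ by (6). The third is at most $2\tau v+2\tau^2$ by (8). Hence $g_{\hat U}\ge3\omega/8-3\tau v-4\tau^2$, and (10) gives

$$g_w\ge\frac{3\omega}{16}-3\tau v-4\tau^2+\theta v^2\ge\frac{3\omega}{16}+\frac{\theta v^2}2-\frac{40\tau^2}{\eta}.$$

Finally, $40\tau^2/\eta=40\kappa/2^{12}\le\omega/16$. ■

The planner cannot compute $w$, which involves $V^*$. The existence of $w$ is nevertheless enough for the replay to succeed.

**Lemma 11** *If the search stops at a good time, then with conditional probability at least $1-\delta/4$ the replay returns an $\varepsilon$-certificate with ceiling $1$.*

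**Proof** Condition on the search, and let $t$ be the number of calls it made. Put $\ell=V^*-(2/\eta)(w-V^*)$, which has values in $[-4/\eta,1]$.

Fix $x=(s,a)\in\hat W\times A$ and $n=n_x$. For $y\in[0,1]$, let $F^\pm_y$ be the fixed point of $\mathcal T^\pm$ with the value at $s$ pinned to $y$. These functions do not depend on the fresh samples at $s$. By contraction, $\|F^\pm_y-F^\pm_{y'}\|_\infty\le|y-y'|$. Also $U=F^+_{U(s)}$ and $L=F^-_{L(s)}$.

Apply Lemma 4 at $x$ to $Y_f$, for $f=w$, $f=\ell$, and $f=F_y^\pm$ with $y\in\{0,1/n,\dots,1\}$. These are at most $6n$ functions. Over all pairs, the failure probability is at most $24te^{-\iota}\le\delta/4$. Assume no failure occurs.

*Validity.* Each $Y\in\{Y_U,Y_L\}$ is within $1/n$ of a function on the grid. By (9),

$$|(\hat P'-P)Y|\le\tfrac34b'(Y)+(\sqrt{\rho'}+2)/n\le b'(Y).$$

Since $Y_U\le1$ and $Y_L\ge0$, equations (4) and (5) give $g_U\ge0$ and $g_L(s,\pi(s))\le0$ on $\hat W$. Outside $\hat W$ these inequalities are trivial.

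*Width.* We have $2\sqrt{\rho'}\le\sqrt\rho/8$ and $2\sqrt{\rho'}\,v\le\theta v^2/2+2\rho'/\theta$. Also $2\rho'/\theta+2\kappa'=416\iota/(\eta n)\le\kappa/8$. Lemma 10 therefore gives

$$2\sqrt{\rho'}(\sigma+v)+2\kappa'\le g_w .$$

By (9) and Lemma 7, it follows that $2b'(Y_w)\le g_w$ and $2b'(Y_\ell)\le(2/\eta)g_w$.

The first inequality gives $\mathcal T^+w\le w$ on $\hat W$. At an optimal action, $g_\ell=-(2/\eta)g_w$, so the second gives $\mathcal T^-\ell\ge\ell$ on $\hat W$. Outside $\hat W$ we have $w\ge1+\eta/2$ and hence $\ell\le0$, so both conclusions hold there too. Thus $U\le w$ and $L\ge\ell$. By (12),

$$U(s_0)-L(s_0)\le(1+2/\eta)\,6\zeta\le\varepsilon.\qquad■$$

**Theorem 12 (Upper bound)** *Let $M\in\mathcal M_1$, and let $u$ be any $(\eta^2\varepsilon/128)$-witness for $M$. With probability at least $1-\delta$, WALK returns an $\varepsilon$-certificate after*

$$O\left(\eta^{-3}\,\mathrm{cost}(u)\ln\frac{\mathrm{cost}(u)}{\eta\delta}+\eta^{-1}\,\mathrm{disc}(u)\right)$$

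*simulator calls. If $\hat K_x$ is deleted from (2) and the replay is omitted, then with probability at least $1-\delta$ the search stops within the first term of this bound, and $V^*(s_0)\in[\hat U(s_0)-\varepsilon,\hat U(s_0)]$.*

**Proof** Let $T$ be the least integer with $\eta T/112>\sum_xq_x$, where the quotas are computed with $\iota_T$. The inequality $a\ln(T+1)\le(T+1)/2+a\ln(2a)$ shows that $T$ satisfies the stated bound.

For $0\le t<T$, let $X_t=1$ if the search has stopped by time $t$, or time $t$ is not good, or the next call is useful. Otherwise let $X_t=0$. By Lemma 9, $\sum_tX_t$ stochastically dominates a binomial variable with mean $\eta T/56$. It is therefore at least $\eta T/112$, except with probability $e^{-\eta T/448}$. This probability is at most $\delta/4$, because $s_0\in W_u$ forces $\sum_xq_x\ge4\ln(4/\delta)$.

There are fewer than $\eta T/112$ useful calls. So, with probability at least $1-\delta/2$, all times are good and the search stops within $T$ calls. The replay at most doubles the count, and Lemma 11 completes the proof of the first claim.

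Lemmas 8 and 9 and inequality (12) remain valid without $\hat K_x$, and the term $m_x$ can then be dropped from the quotas. This proves the second claim. ■

Because WALK competes with all witnesses at once, explicit bounds follow by choosing one. For a finite set $W$, let $\mu_W^\pi(x)$ be the discounted occupancy of $x$ under $\pi$ before the first exit from $W$. Let $e_W^\pi$ be the expectation of $\gamma$ raised to the exit time.

**Corollary 13** *(a) If the set $S_0$ of reachable states is finite, there is an $\varepsilon$-witness with $W_u\subseteq S_0$ and slack $g_u\ge\Delta+\frac\varepsilon2(1-\gamma+\sigma^2)$ there. Its cost is at most $3|S_0||A|/((1-\gamma)\varepsilon^2)$.*

*(b) Let $W$ be finite and $y:W\times A\to(0,1]$. Suppose every policy satisfies*

$$\sum_x\mu^\pi_W(x)\,y(x)+2e^\pi_W\le\varepsilon+V^*(s_0)-V^\pi(s_0).$$

*Then there is an $\varepsilon$-witness with $W_u\subseteq W$ and $g_u\ge y$ on $W_u\times A$. In particular, every MDP has an $\varepsilon$-witness.*

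**Proof** (a) Let $\chi(z)=2z-z^2$. Take $u=V^*+\frac\varepsilon2(1+\chi(V^*))$ on $S_0$ and $u=2$ elsewhere. The slack bound follows from

$$P_x[\gamma\chi(V^*)]\le P_x\chi(Y_{V^*})\le\chi(V^*(s))-\sigma^2 .$$

It implies $g_u^2\ge\varepsilon^2(1-\gamma)\sigma^2$ and $g_u\ge\varepsilon(1-\gamma)/2$, which bound the cost.

(b) Add $y$ to the rewards in $W$, and make all other states terminal with value $2$. Let $u$ be the optimal value of this MDP, truncated at $2$. Then $u\ge V^*$, the Bellman equation gives $g_u\ge y$ on $W_u\times A$, and the hypothesis gives $u(s_0)\le V^*(s_0)+\varepsilon$.

For existence, build $W$ to a large finite depth, keeping for each pair finitely many successors that carry nearly all of its mass. This makes $e_W^\pi\le\varepsilon/4$ for all $\pi$. Then take $y=(1-\gamma)\varepsilon/2$. ■

Part (a) recovers the minimax rate and the leading gap-dependent term of Zanette et al. (2019). Part (b) says precisely how occupancy helps. A pair needs little accuracy if every policy either visits it rarely or is clearly suboptimal.

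### 5.3 Lower Bounds for Every Certifying Planner

We now extract a cheap witness from an arbitrary planner. The planner may be adaptive and randomized, and it may query any label. It may also return different certificates on different runs. We handle this by bending its upper functions and averaging them.

Let $1\le h\le2$, and let the planner be $(\varepsilon,\delta)$-sound on $\mathcal M_h$. Run it on $M\in\mathcal M_1$. Let $G$ be the event that it returns an $\varepsilon$-certificate $(L,U,\pi)$ for $M$ within $N$ calls. We say that it *solves $M$ in $N$ calls* if $\mathbb P(G)\ge1/2$, and we assume this. Let $\bar n_x$ be the expected number of calls to $x$ among the first $N$, so that $\sum_x\bar n_x\le N$. Define

$$u=\mathbb E[\tilde U\mid G].$$

By Lemma 7, $V^*\le u\le h$ and $u(s_0)\le V^*(s_0)+\varepsilon$. Since slack is affine,

$$g_u\ge\mathbb E\big[g_U/2+\theta v_U^2\,\big|\,G\big]\ge0.\tag{13}$$

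**Lemma 14** *(a) If $\delta\le1/120$, then every pair satisfies*

$$\sigma^2\le\frac{64}{\eta}\,g_u+\frac{2^{13}\,\bar n_x}{\eta^2\ln(1/\delta)}\,g_u^2 .$$

*This requires soundness only on MDPs obtained from $M$ by reweighting the outcomes of one pair by factors in $[1/2,3/2]$.*

*(b) If $h=1+3\eta$ and $\delta\le(\eta/200)^2$, then every $x\in W_u\times A$ has $\bar n_x>0$ and $g_u\ge2^{-15}\eta^3\ln(1/\delta)/\bar n_x$.*

**Proof** We use a standard change of measure (see Kaufmann et al., 2016). Let $p\in(0,1)$ satisfy $\delta<(p/e)^2$, and put $\lambda=(p/2)\ln(1/\delta)$. Replace $P_x$ by a law $Q$ permitted in $\mathcal M_h$ with $\bar n_x\mathrm{KL}(P_x\|Q)\le\lambda$. We claim that

$$\mathbb P\big(G\text{ and }U(s)<QY_U\big)<p.\tag{14}$$

By soundness, this event has probability at most $\delta$ in the altered MDP. By the chain rule, the divergence between the two transcripts of the first $N$ calls is at most $\lambda$. If the event had probability at least $p$ in $M$, data processing would make that divergence at least $p\ln(p/(e\delta))>\lambda$. This proves (14).

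(a) Assume $\sigma>0$. Take $p=1/4$ and $\xi=\min\{\sigma/2,\sqrt{\lambda/\bar n_x}\}$. Let $Q$ have density $1+\xi(Y_{V^*}-P_xY_{V^*})/\sigma$ with respect to $P_x$. The density lies in $[1/2,3/2]$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, we have $\mathrm{KL}(P_x\|Q)\le\xi^2$. By (14), with conditional probability at least $1/2$ given $G$,

$$g_U\ge(Q-P_x)Y_U=\frac\xi\sigma\,\mathrm{Cov}(Y_{V^*},Y_U)\ge\xi(\sigma-v_U).$$

On this event $g_U/2+\theta v_U^2\ge\theta\xi\sigma/2$: use the first term if $v_U\le\sigma/2$ and the second otherwise. By (13), $g_u\ge\theta\xi\sigma/4$. The two possible values of $\xi$ give the two terms of the claim.

(b) Let $s\in W_u$. By Lemma 7, $\mathbb E[h-U(s)\mid G]\ge\eta/2$. Since $h-U\le2$, the event that $G$ holds and $h-U(s)\ge\eta/4$ has probability at least $\eta/16$.

Take $p=\eta/64$. Certificates are finite tables, so some label $z$ has $\mathbb P(G\text{ and }U(z)\ne h)\le p$. Put $\xi=1-e^{-\lambda/\bar n_x}$, with $\xi=1$ if $\bar n_x=0$. Let $Q$ return the outcome $(h(1-\gamma),z)$ with probability $\xi$, and a draw from $P_x$ otherwise. Then $\mathrm{KL}(P_x\|Q)\le-\ln(1-\xi)$, so (14) applies. (When $\bar n_x=0$, the two transcripts have the same law.) With probability at least $\eta/32$, therefore, $G$ holds and

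$$\eta/4\le h-U(s)\le h-QY_U=(1-\xi)(h-P_xY_U).$$

This rules out $\bar n_x=0$. It also gives

$$g_U\ge(h-U(s))\big(e^{\lambda/\bar n_x}-1\big)\ge\frac{\eta\lambda}{4\bar n_x}.$$

Substituting into (13) proves the claim. ■

**Theorem 15 (Countable MDPs)** *Let $\delta\le(\eta/200)^2$ and $M\in\mathcal M_1$. If a planner is $(\varepsilon,\delta)$-sound on $\mathcal M_{1+3\eta}$ and solves $M$ in $N$ calls, then*

$$N=\Omega\big(\eta^4\,C_\eta(M,\varepsilon)\ln(1/\delta)\big).$$

*Suppose instead that the planner has accuracy $\eta^2\varepsilon/128$, and that every pair of $M$ has at most $B$ successors. Then, with probability at least $1-\delta$, WALK returns an $\varepsilon$-certificate after*

$$O\left(\eta^{-7}N\left(1+\frac{B+\ln(N/\eta)}{\ln(1/\delta)}\right)\right)\ \text{calls}.$$

**Proof** Since $g_u\le2$, Lemma 14(b) bounds $\bar n_x$ away from zero on $W_u\times A$. So $W_u$ is finite and $u$ is a witness at the planner's accuracy. The two parts of the lemma together give

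$$\frac{\sigma^2}{g_u^2}+\frac1{g_u}=O\left(\frac{\bar n_x}{\eta^4\ln(1/\delta)}\right).$$

Summing over $x$ proves the first claim. For the second, apply Theorem 12 to $u$, and use $\mathrm{disc}(u)=O(\eta^{-2}B\,\mathrm{cost}(u))$ from (1). ■

For finite MDPs, the competitor needs no handicap at all.

**Theorem 16 (Finite MDPs)** *Let $M$ have a finite state set $S_0$ and $J$ transitions of positive probability, and let $\delta\le1/120$. Suppose a planner is $(\varepsilon,\delta)$-sound on the MDPs in $\mathcal M_1$ that have the same possible outcomes as $M$, and solves $M$ in $N$ calls. Then, with probability at least $1-\delta$, WALK with $\eta=1/3$ returns an $\varepsilon$-certificate after*

$$O\left(\frac{N\mathcal L}{\ln(1/\delta)}+\frac{J+|S_0||A|\mathcal L}{(1-\gamma)\varepsilon}\right)\ \text{calls},\qquad\text{where }\ \mathcal L=\ln\frac{|S_0||A|}{(1-\gamma)\varepsilon\delta}.$$

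**Proof** Let $\alpha=\eta^2/256$. Put $u'=V^*+\alpha(u-V^*)+\alpha\varepsilon$ on $S_0$, and $u'=2$ on unused labels. Then $u'$ is an $(\eta^2\varepsilon/128)$-witness, and on $S_0\times A$,

$$g_{u'}=(1-\alpha)\Delta+\alpha g_u+\alpha\varepsilon(1-\gamma).$$

By Lemma 14(a),

$$\mathrm{cost}(u')=O\left(\frac N{\ln(1/\delta)}+\frac{|S_0||A|}{(1-\gamma)\varepsilon}\right).$$

The bound $g_{u'}\ge\alpha\varepsilon(1-\gamma)$ also gives $\ln(\mathrm{cost}(u')/(\eta\delta))=O(\mathcal L)$ and, by (1), $\mathrm{disc}(u')=O(J/((1-\gamma)\varepsilon))$. Apply Theorem 12. ■

### 5.4 Discussion

The competitor in Theorem 16 may know the states, the supports of the transitions, and deterministic rewards. The theorem therefore covers DDV, and any sound variant of it that uses better confidence sets, sequential tests, or posterior sampling. No such refinement can improve on WALK by more than the logarithmic factor and the additive term.

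One of the two allowances, a margin in the reward range or an additive term, is necessary. Consider a deterministic binary tree of depth $d\ge2$ with absorbing leaves, and set $\gamma=1-1/d$ and $\varepsilon=1/8$. Every internal step pays $1-\gamma$. One hidden leaf continues to pay $1-\gamma$, and the others pay nothing. A wrong leaf loses $\gamma^d\ge1/4$, so any single planner needs $\Omega(2^d)$ calls for some position of the paying leaf.

A planner that knows this position can propose $U\equiv1$, with $L=7/8$ on the correct path and $L=0$ elsewhere. In $\mathcal M_1$, this proposal is invalid only if some pair on the path gives an unexpected outcome with probability above $1/(8d)$. Testing each of these pairs $\lceil8d\ln(1/\delta)\rceil$ times is therefore sound, and takes only $O(d^2\ln(1/\delta))$ calls.

## 6. Summary and Conclusions

This paper has characterized the number of simulator calls needed to certify a near-optimal policy from a given start state. Apart from the discovery of successor states, finding a certificate costs little more than checking the cheapest one. The planner that achieves this weights confidence widths by optimistic occupancy, much as DDV does, but it draws its next sample at random from those weights. Each call then has a constant chance of being useful, and this holds for every witness at once.

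Three limitations suggest further work. (a) The lower bounds in Section 5.3 apply to planners that return certificates. Returning only a policy can be cheaper, as an MDP with a single action shows, and we do not characterize that problem. (b) The discovery term is necessary in general, but we do not claim that it is tight on each MDP. For dense transitions and coarse accuracy it can exceed the minimax rate. (c) Our constants are far too large for practical use. It remains to test the sampling rule, with ordinary confidence intervals, on problems such as tamarisk management.
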